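\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\dd}{\bm{d}}
\newcommand{\Test}{\textsc{Test}}
\newcommand{\Charge}{\textsc{Charge}}
\newcommand{\Ban}{\textsc{Ban}}

\title{Differential Privacy for Nonlinear Queries on Dynamic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear queries on a dataset that undergoes insertions and deletions can be answered privately with roughly the error of a random sample of the current dataset. We show that the same holds for arbitrary statistics. On datasets of size at most $n$, anything that can be estimated from a random $n^{-o(1)}$ fraction of the records can be released at every time step under $(\varepsilon,\delta)$-differential privacy, with the accuracy of the non-private estimator. The estimators need no linearity, monotonicity or sensitivity bound, and they may be chosen adaptively. Their number, the length of the stream and the size of the domain enter only through logarithms. Previous general methods lose a polynomial factor even on static data.
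\end{abstract}

\section{Introduction}

\subsection{Sample Queries on Static Data}
A dataset $D\in\mathbb{N}^\X$ is a multiset over a finite domain $\X$. A mechanism $\mathcal{M}$ is \emph{$(\varepsilon,\delta)$-differentially private (DP)} if
$\Pr[\mathcal{M}(D)\in O]\le e^\varepsilon\Pr[\mathcal{M}(D')\in O]+\delta$
for every set $O$ of outputs and all neighbors $D,D'$, that is, datasets that differ by the presence of one record~\cite{DR14}. For an interactive mechanism the output is the whole transcript, and the inequality must hold for every analyst.

Let $D^{(p)}$ be the random dataset that keeps each record of $D$ independently with probability $p$.

\begin{definition}[Sample Query]
A sample query is an arbitrary function $\phi:\mathbb{N}^\X\to[0,1]$. Its value on $D$ at rate $p$ is $\phi_p(D):=\E[\phi(D^{(p)})]$.
\end{definition}

For example, $\phi$ may indicate whether some estimator returns a value below $y$. A binary search over $y$ then finds an approximate median of the estimator. So a mechanism that answers sample queries with small constant error is as accurate as any estimator run on a $p$ fraction of the data. This is the guarantee sought by the \emph{sample-and-aggregate} framework~\cite{NRS07}, and queries of this kind are also studied in adaptive data analysis~\cite{FS17,Bla23}. We call $1/p$ the \emph{overhead}. It is the factor by which privacy increases the amount of data needed. We write $k$ for the number of queries, $n$ for an upper bound on the size of the dataset, and $m:=1+pn$ for the sample size.

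Since $\phi_p$ has sensitivity $p$, Gaussian noise gives overhead $\tilde O(\sqrt k)$. For large $k$ one can run \emph{private multiplicative weights (PMW)}~\cite{HR10} with entire samples as domain elements, following Feldman and Steinke~\cite{FS17}. This gives overhead $\tilde O(\sqrt m)$, so estimators that need $m$ records without privacy need $\tilde O(m^{3/2})$ with it.

Much better bounds are known for \emph{linear queries} $f(D)=\sum_{x\in D}f(x)$, where $f:\X\to[0,1]$. The $\tilde O(\sqrt{|D|})$ error of PMW is the worst-case error of a sample with polylogarithmic overhead, and a relative-error version is also known~\cite{PREM}.

\subsection{Sample Queries on Fully-Dynamic Streams}
In a fully-dynamic stream, each of the time steps $1,\dots,T$ inserts an item, deletes a record, or does nothing. As in~\cite{CDK+26}, a deletion names the insertion that it undoes. We represent the stream as a \emph{table} $\dd=(d_1,\dots,d_T)$ over the alphabet $\Y=(\X\times[T+1])\cup\{\bot\}$. \emph{Slot} $i$ holds $d_i=(x,e)$ if item $x$ is inserted at time $i$ and deleted at time $e$, where $e=T+1$ means never. It holds $\bot$ if nothing is inserted at time $i$. The dataset $D_t$ consists of the items with $i\le t<e$. Two tables are neighbors if one is obtained from the other by setting one slot to $\bot$. Streams that differ in one update are therefore at distance at most $2$. The analyst may ask queries at any time $t$, and they must be answered at once about $D_t$.

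Privacy under continual observation was introduced in~\cite{DNPR10,CSS10}. Qiu and Yi~\cite{QY} showed that for linear queries, deletions cost only polylogarithmic factors. In particular, they obtain error $\tilde O(\sqrt{|D_t|})$ for arbitrary linear queries. Their construction adds and subtracts answers on pieces of the stream, so it relies on linearity.

For nonlinear queries, purely additive error must often be polynomial in $T$~\cite{JRSS23,JKR+23,RS25}. Recent work avoids these lower bounds by allowing multiplicative error, for distinct elements, frequency moments and related problems that have small sketches~\cite{ACS26,PRT26}. Gogate, Tomashevsky and Zhou~\cite{GTZ26} give a black-box transformation for monotone statistics on insertion-only streams. For arbitrary sample queries under deletions, the published tools we know of are composition and periodic recomputation~\cite{JRSS23}.

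\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
 & Overhead $1/p$ & Sample queries & Data\\
\hline
Composition~\cite{NRS07,DR14} & $\sqrt{k}$ & $k$, adaptive & Fully dynamic\\
Recomputation~\cite{JRSS23} & $T^{1/3}$ & One, asked at every step & Fully dynamic\\
PMW on samples~\cite{HR10,FS17} & $\sqrt{m}$ & $k$, adaptive & Static\\
New & $m^{c}$, any constant $c>0$ & $k$, adaptive & Fully dynamic\\
\hline
\end{tabular}
\caption{Overhead for constant error and constant $\varepsilon$, omitting factors polynomial in $\log(Tk|\X|/\delta)$.}
\label{tab:compare}
\end{table}

Table~\ref{tab:compare} compares these bounds with our result, Theorem~\ref{thm:main}. For every integer $r\ge1$, we answer $k$ adaptive sample queries with error $\alpha$ at overhead
\[
m^{2/(r+1)}\cdot\left(\frac{2^r}{\varepsilon\alpha}\log\frac{Tk|\X|}{\delta}\right)^{O(2^r)} .
\]
Suppose that $\varepsilon,\alpha$ are constants and $T,k,|\X|,1/\delta\le 2^{\operatorname{polylog}n}$. Then $r=\lceil\frac12\log_2\log_2 n\rceil$ gives overhead $n^{O(1/\log\log n)}=n^{o(1)}$.

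Every sampling bound thus becomes a private fully-dynamic algorithm. In the regime just described, Appendix~\ref{app} derives the following errors, each up to a factor $n^{o(1)}$ and at all times $t$:
\begin{itemize}
\item $1+\sqrt{f(D_t)}$ for every linear query $f$;
\item $1+\sqrt{f(D_t)\operatorname{DS}(D_t)}$ for a join size or subgraph count $f$ of constant arity, where $\operatorname{DS}(D_t)$ is the largest contribution of one current record;
\item $1+\sqrt{f(D_t)}$ when $f$ is the edge connectivity or the maximum subgraph density of a graph.
\end{itemize}

The result has limits. It needs $\delta>0$, the mechanism takes exponential time, and the overhead is subpolynomial where that of~\cite{QY} for linear queries is polylogarithmic. We do not know whether polylogarithmic overhead is possible for all sample queries.

The main step, in Section~\ref{sec:monitor}, is a version of the \emph{sparse vector technique (SVT)} for sample queries. Standard SVT~\cite{DR14} needs overhead about $\sqrt F$ to report $F$ queries above their thresholds. Ours needs about $F^{1/(r+1)}$. Section~\ref{sec:dynamic} reduces the fully-dynamic problem to instances with $F=\tilde O(m^2)$.

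\section{Existing Tools}
We need variants of two known tools, and we prove both in the form in which they are used.

\subsection{Threshold Tests}
Fix $\Lambda\ge1$. Given a value $v$ and a window $a<b$, let $z=\Lambda\,(2v-a-b)/(b-a)$. The procedure $\Test(v;a,b)$ \emph{fires} with probability $0$ if $v\le a$, with probability $1$ if $v\ge b$, and with probability $e^z/(1+e^z)$ otherwise. Its outcome is always \emph{sound}: firing implies $v>a$, and not firing implies $v<b$.

These tests are the only randomness in our mechanisms. The next lemma says that a given pair of neighbors pays only for the tests that fire, in proportion to its squared effect on them. It combines the analysis of~\cite{GLM+10,KMS21,CL23} with individual R\'enyi accounting~\cite{FZ21}.

\begin{lemma}\label{lem:account}
Consider a binary tree of depth at most $R$ in which every internal node has a window $(a,b)$ with $b-a\ge\tau$ and two values $v,v'$. Let $\Pr$ and $\Pr'$ be the distributions of the leaf reached when the branches are chosen by $\Test(v;a,b)$ and by $\Test(v';a,b)$, respectively. Let $0<\varepsilon\le1$ and $G=(\varepsilon\tau/(16\Lambda^2))^2$. Suppose that $(v-v')^2\le G$ at every node, and that on every path the sum of $(v-v')^2$ over the nodes where the path takes the firing branch is at most $G$. Then $\Pr[O]\le e^\varepsilon\Pr'[O]+5Re^{-\Lambda}$ for every set $O$ of leaves.
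\end{lemma}

\begin{proof}
First suppose that every test fires with probability $e^z/(1+e^z)$, even outside its window. Put $c=2\Lambda/\varepsilon$ and, at each node, $g=z-z'$. Then $|cg|\le1/4$, and the sum of $c^2g^2$ over the firing nodes of a path is at most $1/16$. If $X$ is the likelihood ratio of the outcome at one node, then
\[
\E\left[X^c e^{-3c^2g^2\mathbf{1}[\text{fire}]}\right]
=\frac{(1+e^{z-g})^c\,(1+e^{z+cg-3c^2g^2})}{(1+e^z)^{c+1}} .
\]
We have $e^{-g}\le1-g+g^2$. For $|y|\le1/4$ we also have $e^{y-3y^2}\le1+y-y^2$, by $\ln(1+w)\ge w-w^2$ at $w=y-y^2$. Hence $ce^{-g}+e^{cg-3c^2g^2}\le c+1$, and the weighted AM--GM inequality shows that the display is at most $1$.

By induction on the depth, the $c$-th moment of the likelihood ratio of the leaf is at most $e^{3/16}$. So this ratio exceeds $e^\varepsilon$ with probability at most $e^{3/16-2\Lambda}\le e^{-\Lambda}$. Returning to the actual tests changes each of the two distributions by at most $Re^{-\Lambda}$ in total variation. The additive term is thus at most $(1+R+eR)e^{-\Lambda}\le 5Re^{-\Lambda}$.
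\end{proof}

\subsection{Samples that Avoid Given Sets}
Let $\Hc$ be a family of nonempty \emph{banned} subsets of $[T]$. A set is \emph{allowed} if it contains no banned set. We need a random sample that never contains a banned set, but contains every allowed set with the same probability as an independent sample does. For graphs, this is Shearer's distribution from the theory of the Lov\'asz local lemma~\cite{She85,SS05}. See~\cite{GMP+24} for the corresponding polynomials of hypergraphs. We write $A+i$ for $A\cup\{i\}$.

\begin{lemma}\label{lem:shearer}
Suppose that every slot shares a banned set with at most $b$ other slots, where $b\ge1$, and let $0<q\le1/(4b)$. There is a distribution $\mu_{\Hc,q}$ on sets $S\subseteq[T]$ such that $\Pr[U\subseteq S]$ equals $q^{|U|}$ if $U$ is allowed, and $0$ otherwise.
\end{lemma}

\begin{proof}
For disjoint $A,C$, let $I(A,C)=\sum(-q)^{|U|}$, summed over the $U\subseteq C$ for which $A\cup U$ is allowed. We show by induction on $|C|$ that for allowed $A$ and $i\notin A\cup C$,
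\[
0<(1-2q)\,I(A,C)\le I(A,C+i)\le I(A,C).
\]
We have $I(A,\emptyset)=1$ and $I(A,C+i)=I(A,C)-qI(A+i,C)$. The induction hypothesis gives $I(A,C)>0$, so it suffices to prove $0\le I(A+i,C)\le2I(A,C)$. If $A+i$ is not allowed, then $I(A+i,C)=0$. Otherwise, obtain $C'$ from $C$ by removing the slots that share a banned set with $i$. Then $I(A+i,C')=I(A,C')$, and by the induction hypothesis
\[
0<I(A+i,C)\le I(A+i,C')=I(A,C')\le(1-2q)^{-b}I(A,C)\le2I(A,C).
\]
Now set $\mu_{\Hc,q}(S)=q^{|S|}I(S,[T]\setminus S)\ge0$. M\"obius inversion gives the stated probabilities, and $U=\emptyset$ shows that the total mass is $1$.
\end{proof}

Every $g:2^{[T]}\to\mathbb{R}$ can be written uniquely as $g(S)=\sum_{U\subseteq S}\hat g(U)$. For $W\subseteq[T]$, define
\begin{equation}\label{eq:partial}
\partial_W g:=\sum_{U\supseteq W,\ U\text{ allowed}}p^{|U|}\,\hat g(U).
\end{equation}
Thus $\partial_\emptyset g$ is the expectation of $g$ under $\mu_{\Hc,p}$, and $\partial_Wg$ is the part of that expectation that needs all the slots of $W$. It is $0$ if $W$ contains a banned set.

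\begin{lemma}\label{lem:partial}
Let $\Hc$ and $q$ be as in Lemma~\ref{lem:shearer}, and let $0<p<q$.
\begin{enumerate}
\item[(a)] If $0\le g\le1$, then $\sum_W(q/p-1)^{|W|}(\partial_Wg)^2\le1$.
\item[(b)] If adding one slot to $S$ changes $g(S)$ by at most $\lambda$, then banning one more set changes $\partial_\emptyset g$ by at most $p\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\omega=p/q$ and $a_W(S)=\sum_{W\subseteq U\subseteq S}\omega^{|U|}\hat g(U)$. Then $\partial_Wg=\E[a_W(S)]$ for $S\sim\mu_{\Hc,q}$. Fix $S$, and let $\beta_i$, for $i\in S$, be independent Bernoulli variables with mean $\omega$. Expanding the products gives
\[
g(\{i\in S:\beta_i=1\})=\sum_{W\subseteq S}a_W(S)\prod_{i\in W}(\beta_i/\omega-1).
\]
The products are orthogonal and have second moments $(1/\omega-1)^{|W|}$. So $\sum_W(1/\omega-1)^{|W|}a_W(S)^2\le1$. Average over $S$ and apply Jensen's inequality.

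(b) Banning $V$ subtracts $\partial_Vg$ from $\partial_\emptyset g$. For $S\sim\mu_{\Hc,p}$,
\[
\partial_Vg=\E\Big[\mathbf{1}[V\subseteq S]\sum_{W\subseteq V}(-1)^{|W|}g(S\setminus W)\Big].
\]
Pairing the terms along one slot of $V$ gives $|\partial_Vg|\le p^{|V|}2^{|V|-1}\lambda\le p\lambda$.
\end{proof}

\section{New Sparse Vector Technique for Sample Queries}\label{sec:monitor}
In this section $\dd\in\Y^T$ is a fixed table over any finite alphabet that contains $\bot$. Let $\dd_S$ be the table with all slots outside $S$ set to $\bot$. A query is a function $\psi:\Y^T\to[0,1]$. Its value is $\psi_p(\dd)=\E[\psi(\dd_S)]$, where $S$ contains each slot independently with probability $p$.

A \emph{monitor} with gap $\xi\in(0,1]$ and capacity $F$ receives adaptively chosen pairs $(\psi,\theta)$ and answers each with \textsc{Above} or \textsc{Below}. It may answer \textsc{Above} only if $\psi_p(\dd)>\theta$, and \textsc{Below} only if $\psi_p(\dd)<\theta+\xi$. It halts after answering \textsc{Above} $F$ times.

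For linear queries, one can protect a record by dropping it once it has affected too many firing tests~\cite{KMS21}. This idea meets two obstacles here. First, the effect of one slot now depends on the others. If $\psi$ asks whether slots $i$ and $j$ are both present in the sample, then $j$ is dropped only when $i$ is occupied. The difference between two neighbors passes from $i$ to $j$, and can keep spreading. Second, dropping records changes the answers. Sections~\ref{sec:ban} and~\ref{sec:chain} treat these obstacles in turn.

The monitor has two more parameters, an integer $r\ge1$ and a number $K$. Define
\begin{gather*}
L=\lfloor\log_2F\rfloor+2,\qquad \tau=\frac{\xi}{9L},\qquad \nu=\frac{\tau^2}{96T},\qquad \lambda=\ln\frac{|\Y|}{\nu},\\
B_j=K^{1-2^{j-1}},\qquad \rho=\frac K{B_r},\qquad \Delta=\frac{2^{r+2}}{B_r},\qquad q=\frac1{8r\Delta},\qquad \kappa=K^{2^r}p .
\end{gather*}
Note that $B_1=1$ and $B_{j+1}=B_j^2/K$. Throughout, we assume
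\begin{equation}\label{eq:assume}
K\ge\max\{r2^{r+7},\,24\lambda/\tau^2\}\qquad\text{and}\qquad p\le K^{-2^{r+1}}F^{-1/(r+1)} .
\end{equation}
By direct substitution,
\begin{equation}\label{eq:derived}
\frac{4\rho p}{q}=r2^{r+7}K^{2^r-1}p\le\kappa\le B_r,\qquad 3F\kappa^{r+1}\le B_{r+1},\qquad p\lambda\le\frac{\tau^2}{24}.
\end{equation}

\subsection{Banning Sets of Slots}\label{sec:ban}
In the example above, we ban the pair $\{i,j\}$ long before either slot is in danger of being banned alone. This decision is irrelevant when $i$ is empty, so it does not spread the difference. In general, a set of size $j$ is banned after its load reaches $B_j$. As $B_{j+1}\ll B_j$, no single outside slot can have contributed much of that load.

A \emph{learner} keeps a family $\Hc$ of banned sets, a \emph{charge} $c_W$ for every nonempty $W\subseteq[T]$, and an \emph{energy} $\En:\Y^T\to\mathbb{R}$. Initially $\Hc$ is empty and the charges and energy are zero. For a table $\bm y$, let $\tilde{\bm y}$ be obtained by replacing each entry independently, with probability $\nu$, by a uniform element of $\Y$. Given a query $\psi$, the learner computes
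\[
Z(\bm y)=\E\big[e^{\En(\tilde{\bm y})}\big],\qquad
\bar\psi(\bm y)=\frac{\E\big[\psi(\tilde{\bm y})\,e^{\En(\tilde{\bm y})}\big]}{Z(\bm y)} .
\]
We write $\partial_W$ for the quantity~\eqref{eq:partial} applied to $S\mapsto\bar\psi(\dd_S)$. The learner's \emph{prediction} is $P=\partial_\emptyset$, and the \emph{load} of a nonempty set $V$ is $J_V=\sum_{W\supseteq V}c_W$. The energy will be used in Section~\ref{sec:chain}. A learner has two operations.
\begin{itemize}
\item \Charge: add $\rho^{|W|}\partial_W^2$ to every $c_W$.
\item \Ban: in a fixed order, for every $V\notin\Hc$ with $1\le|V|\le r$, run $\Test\big(\sqrt{1+J_V/B_{|V|}};\sqrt2,2\big)$, and add $V$ to $\Hc$ if the test fires.
\end{itemize}
A learner always runs \Ban{} between two of its \Charge{} operations. A sound test bans $V$ only if $J_V>B_{|V|}$, and spares $V$ only if $J_V<3B_{|V|}$.

The \emph{degree} of a slot is the number of banned sets that contain it. If all degrees are at most $2\Delta$, then Lemma~\ref{lem:shearer} applies with $b=2r\Delta$. By~\eqref{eq:derived} we have $q/p-1\ge2\rho/\kappa$, so Lemma~\ref{lem:partial}(a) then gives, for every $j\ge1$,
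\begin{equation}\label{eq:tail}
\sum_{|W|\ge j}(2\rho)^{|W|}\partial_W^2\le\kappa^j .
\end{equation}

\begin{lemma}\label{lem:load}
Suppose that a learner has been charged at most $3F$ times, each time with all degrees at most $2\Delta$. Let $i$ be a slot such that all tests of sets containing $i$ have had sound outcomes. Then
\begin{enumerate}
\item[(a)] $J_V\le4B_{|V|}$ for every $V\ni i$ with $|V|\le r+1$;
\item[(b)] $\sum_{V\ni i}J_V\le2^{r+2}$;
\item[(c)] the degree of $i$ is at most $\Delta$.
\end{enumerate}
If all outcomes have been sound, then $|\Hc|$ is at most the number of times the learner has been charged.
\end{lemma}

\begin{proof}
By~\eqref{eq:tail} and~\eqref{eq:derived},
\begin{equation}\label{eq:high}
\sum_{|W|>r}2^{|W|}c_W\le3F\kappa^{r+1}\le B_{r+1}.
\end{equation}
This proves (a) for $|V|=r+1$. Let $|V|\le r$. Before each charge, either $V$ is banned, and $J_V$ does not change, or $J_V<3B_{|V|}$. A charge adds at most $\kappa\le B_r$ to $J_V$, so (a) follows.

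For (b), apply (a) to $\{i\}$ and use~\eqref{eq:high}:
\[
\sum_{V\ni i}J_V=\sum_{W\ni i}2^{|W|-1}c_W\le2^{r-1}J_{\{i\}}+B_{r+1}\le2^{r+2}.
\]
Every banned set that contains $i$ has load more than $B_r$, so (b) implies (c). Finally, if all outcomes are sound, then $B_r|\Hc|\le\sum_{V\ne\emptyset}J_V\le\sum_{W\ne\emptyset}2^{|W|}c_W$. By~\eqref{eq:tail}, each charge adds at most $\kappa\le B_r$ to the last sum.
\end{proof}

\subsection{A Chain of Learners}\label{sec:chain}
Bans make a learner inaccurate. It can recover by multiplicative weights updates to its energy, and each ban calls for only $O(p\lambda/\tau^2)$ updates. But checking the learner against the true values would again cost privacy. So we check it against a second learner, which takes part in fewer firing tests and has fewer bans. The second is checked against a third, and so on, until we reach a learner that is never charged.

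If each learner simply followed the next one, the tolerated error would double at every link. Instead, we move \emph{both} learners toward each other when they disagree, in the spirit of agreement protocols~\cite{Aar05}. The true value then cancels from the analysis. Algorithm~\ref{alg:monitor} gives the details. Superscripts refer to learners, and predictions are recomputed before every test.

\begin{algorithm}[ht]
\caption{Monitor for Sample Queries}\label{alg:monitor}
\KwIn{Table $\dd$, gap $\xi$, capacity $F$, and a sequence of pairs $(\psi,\theta)$}
Initialize learners $0,1,\dots,L$\;
\ForEach{pair $(\psi,\theta)$}{
 \Repeat{none of the tests fires}{
  Run $\Test(s(P^{\ell+1}-P^\ell);\tau,2\tau)$ for $\ell=0,\dots,L-1$ and $s=\pm1$, stopping if one fires\;
  \If{the test for $(\ell,s)$ fired}{
   \Charge{} learners $\ell$ and $\ell+1$\;
   $\En^\ell\gets\En^\ell+s\tau\psi$ and $\En^{\ell+1}\gets\En^{\ell+1}-s\tau\psi/2$\;
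   Run \Ban{} for learners $\ell$ and $\ell+1$\;
  }
 }
 \eIf{$\Test(P^0;\theta+\xi/3,\theta+2\xi/3)$ fires}{
  \Charge{} learner $0$ and run \Ban{} for it\;
  \textbf{Output} \textsc{Above}, and halt if this is the $F$-th time\;
 }{\textbf{Output} \textsc{Below}\;}
}
\end{algorithm}

\begin{lemma}\label{lem:accuracy}
In every run of Algorithm~\ref{alg:monitor}, all degrees stay at most $\Delta$, each learner is charged at most $2F$ times, each query uses at most $(2F+2)(L+T^r)$ tests, and all answers are correct.
\end{lemma}

\begin{proof}
Let $N_\ell$ be the number of tests between learners $\ell$ and $\ell+1$ that have fired, and let $Y=\sum_{\ell<L}2^\ell N_\ell$. We prove that $Y\le F$ and that all degrees are at most $\Delta$, by induction over the firing tests that cause a charge. While $Y\le F$, each learner has been charged at most $2F$ times. After one more firing, the count is at most $3F$, so Lemma~\ref{lem:load} keeps all degrees at most $\Delta$. In particular, $\mu_{\Hc,p}$ exists for every family that has occurred. It remains to bound $Y$.

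Give each learner the potential
\[
\Psi=\E_{S\sim\mu_{\Hc,p}}[\ln Z(\dd_S)]-\E_{S\sim\mu_{\emptyset,p}}[\En(\dd_S)],
\]
which starts at $0$. It has three properties.
\begin{enumerate}
\item Adding $\eta\psi$ to the energy increases $\ln Z(\bm y)$ by at most $\eta\bar\psi(\bm y)+\eta^2/8$, by Hoeffding's lemma. So $\Psi$ increases by at most $\eta(P-\psi_p(\dd))+\eta^2/8$.
\item Each entry of $\tilde{\bm y}$ takes every value with probability at least $\nu/|\Y|$, so changing one entry of $\bm y$ changes $\ln Z(\bm y)$ by at most $\lambda$. By Lemma~\ref{lem:partial}(b), a ban increases $\Psi$ by at most $p\lambda$.
\item We have $\ln Z(\bm y)\ge\En(\bm y)+T\ln(1-\nu)\ge\En(\bm y)-2T\nu$. Applying Lemma~\ref{lem:partial}(b) to the current $\ln Z$, once for each banned set, gives $\Psi\ge-2T\nu-p\lambda|\Hc|$.
\end{enumerate}
When the test for $(\ell,s)$ fires, $s(P^{\ell+1}-P^\ell)>\tau$. The two energy updates therefore change $\sum_j2^j\Psi^j$ by at most
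\[
2^\ell\Big(s\tau\big(P^\ell-\psi_p(\dd)\big)+\frac{\tau^2}8\Big)
+2^{\ell+1}\Big(-\frac{s\tau}2\big(P^{\ell+1}-\psi_p(\dd)\big)+\frac{\tau^2}{32}\Big)\le-2^\ell\,\frac{\tau^2}2 .
\]
By Lemma~\ref{lem:load}, $\sum_j2^j|\Hc^j|\le F+3Y$. Comparing the upper and lower bounds on $\sum_j2^j\Psi^j$, and using~\eqref{eq:derived} and $2^L\le4F$, we get
\[
\frac{\tau^2}2\,Y\le2p\lambda(F+3Y)+2^{L+2}T\nu\le\frac{\tau^2}{12}(F+3Y)+\frac{\tau^2}6F .
\]
This gives $Y\le F$ and completes the induction. A query thus needs at most $F+1$ passes through the loop, $2F+1$ calls of \Ban, and one final test, which gives the bound on the number of tests.

Since $2^{L-1}>F$, we have $N_{L-1}=0$. So learner $L$ keeps its initial state, and $|P^L-\psi_p(\dd)|\le T\nu$. When the loop ends, adjacent predictions differ by less than $2\tau$. Hence $|P^0-\psi_p(\dd)|\le2L\tau+T\nu\le\xi/3$, and soundness of the final test makes the answer correct.
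\end{proof}

\subsection{Privacy of the Monitor}
Let $\dd'$ be obtained from $\dd$ by setting slot $u$ to $\bot$. Call a test \emph{hidden} if it is the test in \Ban{} of a set that contains $u$, and \emph{visible} otherwise. As in joint differential privacy~\cite{KPRU14}, we show that $u$ stays protected even if the outcomes of all visible tests are published.

Fix the coins of the analyst and of the hidden tests. Prescribe any sequence of outcomes for the visible tests, sound or not, and run the monitor on $\dd$ and on $\dd'$ with these outcomes forced. All quantities remain defined, through~\eqref{eq:partial}. The two runs have the same queries, answers, energies and order of visible tests, and they ban the same sets avoiding $u$. We cut the sequence off as soon as some learner has been charged more than $2F$ times, or has a slot that lies in more than $\Delta$ banned sets avoiding $u$. By Lemma~\ref{lem:accuracy}, an actual run on either table is never cut off. The sequences form a tree as in Lemma~\ref{lem:account}, where $v$ and $v'$ are the values tested on $\dd$ and on $\dd'$.

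\begin{lemma}\label{lem:shift}
In this tree, $(v-v')^2$ at any node, and the sum of $(v-v')^2$ over the firing nodes of any path, are both at most $(L+1)2^{r+5}/K$.
\end{lemma}

\begin{proof}
Fix a path. Unprimed quantities refer to the run on $\dd$. The hidden tests are not forced, so their outcomes are sound. By induction over the charges of a learner, Lemma~\ref{lem:load} applies to slot $u$ along the entire path. Indeed, while $u$ has degree at most $\Delta$, the cut-off rule bounds every degree by $2\Delta$, and part (c) then keeps the degree of $u$ at most $\Delta$.

Since $\dd'_S=\dd_{S\setminus\{u\}}$, passing from $\dd$ to $\dd'$ sets the coefficients $\hat g(U)$ in~\eqref{eq:partial} to zero for $U\ni u$ and leaves the others unchanged. A set that avoids $u$ is allowed in one run exactly when it is allowed in the other. Therefore
\begin{equation}\label{eq:key}
\partial'_W=\partial_W-\partial_{W+u}\quad\text{if }u\notin W,\qquad\qquad \partial'_W=0\quad\text{if }u\in W .
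\end{equation}

\medskip\noindent\textbf{Tests on predictions.}
By~\eqref{eq:key}, the two predictions of a learner differ by $\partial_{\{u\}}$. So $(v-v')^2$ is at most twice the sum of $\partial_{\{u\}}^2$ over the one or two learners in the test. By~\eqref{eq:tail} and $\rho\ge K$, this is at most $4/K$. If the test fires, those learners are charged. By Lemma~\ref{lem:load}(a), the sum over the firing tests is thus at most
\[
\frac2\rho\sum_{\ell=0}^L c^\ell_{\{u\}}\le\frac{8(L+1)}K .
\]

\medskip\noindent\textbf{Tests on loads.}
Consider a test of a set $V\not\ni u$ of size $j\le r$. Form two vectors $\bm a$ and $\bm b$ with one coordinate for each past charge of the learner and each $W\supseteq V$ with $u\notin W$. The coordinates are $\rho^{|W|/2}\partial_W$ and $\rho^{|W|/2}\partial_{W+u}$, taken at the time of that charge. By~\eqref{eq:key},
\[
J_V=\|\bm a\|_2^2+J_{V+u},\qquad J'_V=\|\bm a-\bm b\|_2^2,\qquad\|\bm b\|_2^2=J_{V+u}/\rho .
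\]
The number $\sqrt{1+\|\bm a\|_2^2/B_j}$ is within $J_{V+u}/(2B_j)$ of $v$, and within $\|\bm b\|_2/\sqrt{B_j}$ of $v'$. Since $J_{V+u}\le4B_{j+1}=4B_j^2/K$ and $\rho B_j\ge K$,
\[
(v-v')^2\le\frac{J_{V+u}^2}{2B_j^2}+\frac{2J_{V+u}}{\rho B_j}\le\frac{4J_{V+u}}K .
\]
Loads never decrease, and in each learner the test of $V$ fires at most once. By Lemma~\ref{lem:load}(b), one such test contributes at most $2^{r+4}/K$, and so do all the firing ones of a learner together. Summing over the learners and adding the first case proves the lemma.
\end{proof}

For a monitor that receives $k\ge F$ queries, take $R=k(2F+2)(L+T^r)$, $\Lambda=\max\{r,\lambda,\ln(5R/\delta)\}$ and $K=2^{r+13}(L+1)\Lambda^4/(\varepsilon\tau)^2$. Then Lemma~\ref{lem:account} applies, with $\dd$ and $\dd'$ in either order. Averaging over the coins that we fixed gives the following theorem.

\begin{theorem}\label{thm:monitor}
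There is an absolute constant $C$ such that, for all $r\ge1$, $T\ge2$, $k\ge F\ge1$ and $\varepsilon,\delta,\xi\in(0,1]$, Algorithm~\ref{alg:monitor} is an $(\varepsilon,\delta)$-DP monitor with gap $\xi$ and capacity $F$ for $k$ adaptive queries, provided that
\[
\frac1p\ge F^{1/(r+1)}\left(\frac{2^r}{\varepsilon\xi}\log_2\frac{Tk|\Y|}\delta\right)^{C2^r}.
\]
\end{theorem}

We will also use the fact that a monitor sees no more of the table than its queries do.

\begin{lemma}\label{lem:blind}
Fix a slot $i$ and $y,y'\in\Y$. Suppose that every query so far has equal values on any two tables that differ only by holding $y$ and $y'$ in slot $i$. Then, given the same earlier outcomes, the monitor tests equal values on any two such tables.
\end{lemma}

\begin{proof}
The energies are linear combinations of the queries, so they have the same invariance. So does $\bar\psi$, as one sees by using the same random replacements on both tables. The monitor reads $\dd$ only through the numbers $\bar\psi(\dd_S)$.
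\end{proof}

\section{Fully-Dynamic Streams}\label{sec:dynamic}
A single monitor on the whole stream, with a binary search for each query, already gives overhead about $k^{1/(r+1)}$. But continual release has $k\ge T$, and we want the dependence on $T$ to be logarithmic. We therefore use many monitors of capacity $\tilde O(m^2)$, arranged so that each record matters to $O(\log T)$ of them.

The construction runs PMW~\cite{HR10} at every scale of the dyadic decomposition of time~\cite{DNPR10,CSS10}. The model at one scale sees only recent updates, and learns the older part of the sample from the next scale. Related recursions appear in adversarially robust streaming~\cite{GLW+26}.

\subsection{Models of the Current Sample}
Let $\alpha$ be the target error, and set
\[
h=\lceil\log_2(T+1)\rceil,\qquad \zeta=\frac\alpha{3h},\qquad m'=\lceil6pn+\log_2(T/\zeta)\rceil .
\]
A \emph{state} is a set of at most $m'$ pairs $(i,x)\in[T]\times\X$. The set $\Omega$ of states satisfies $\ln|\Omega|\le m'\ln(T|\X|+1)$. A table $\bm y$ defines a \emph{transition} $\Omega\to\Omega$ for each time $t$, in two steps:
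\begin{enumerate}
\item Remove every pair $(i,\cdot)$ such that $i<t$ and $y_i$ is a record with deletion time $t$.
\item If $y_t=(x,e)$ with $e>t$, and fewer than $m'$ pairs remain, add $(t,x)$.
\end{enumerate}

A \emph{model} $w$ assigns to every table $\bm y$ a distribution $w(\bm y)$ on $\Omega$. We evaluate a sample query $\phi$ on a state by applying it to the multiset of items in that state, and we write $\phi(w(\bm y))$ for the expectation. There are three operations, each applied for all $\bm y$ at once. To \emph{advance} a model at time $t$ is to push $w(\bm y)$ through the transition of $\bm y$ at time $t$. To \emph{reset} it is to make $w(\bm y)$ uniform on $\Omega$. To \emph{tilt} it by $\eta\phi$ is to multiply $w(\bm y)$ by $e^{\eta\phi}$ and normalize.

We keep models $w^0,\dots,w^h$. The top model $w^h$ starts at the empty state and is only advanced. Each model, as a function of $\bm y$, is determined by public information. The private table enters only through the values $A^j=\E[\phi(w^j(\dd_S))]$, where $S$ is a sample at rate $p$.

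\subsection{Mechanism at Each Level}
Monitor $j$ compares $A^j$ with $A^{j+1}$ through the two queries
\[
\psi^{j,s}(\bm y)=\tfrac12\Big(1+s\big(\phi(w^{j+1}(\bm y))-\phi(w^j(\bm y))\big)\Big),\qquad s=\pm1,
\]
with threshold $\theta=(1+\zeta)/2$ and gap $\xi=\zeta/2$. Thus \textsc{Above} implies $s(A^{j+1}-A^j)>\zeta$, and \textsc{Below} implies $s(A^{j+1}-A^j)<2\zeta$. Every monitor has capacity $F=(M+1)^2$, where $M=\lceil2\ln|\Omega|/\zeta^2\rceil$. Algorithm~\ref{alg:dynamic} is the full mechanism.

\begin{algorithm}[ht]
\caption{Sample Queries on a Fully-Dynamic Stream}\label{alg:dynamic}
\tcp{Whenever $w^{j+1}$ is reset, monitor $j$ is replaced by a new one.}
Set $w^h$ to the empty state, reset $w^0,\dots,w^{h-1}$, and start monitors $0,\dots,h-1$\;
\For{$t\gets1$ \KwTo $T$}{
 Advance all models, then reset every $w^j$ such that $j<h$ and $2^j$ divides $t$\;
 \ForEach{sample query $\phi$ asked at time $t$}{
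  \For{$j\gets h-1,\dots,0$}{
   \While{monitor $j$ answers \textsc{Above} to $\psi^{j,s}$ for $s=+1$ or, failing that, for $s=-1$}{
    Tilt $w^j$ by $s\zeta\phi$, and reset $w^0,\dots,w^{j-1}$\;
   }
  }
  \textbf{Output} $A^0$\;
 }
}
\end{algorithm}

The model $w^0$ is reset after every advance. So $w^0(\bm y)$ does not depend on $\bm y$, and the output $A^0$ is a function of public information. The mechanism is also online. Queries made by time $t$ ignore the slots after $t$, and do not distinguish between deletion times after $t$. By Lemma~\ref{lem:blind}, the monitors can be run on any table that agrees with the updates seen so far.

\begin{lemma}\label{lem:level}
On every table, no monitor reaches its capacity, and each sample query causes at most $2h(M+1)$ monitor queries. If $|D_t|\le n$ for all $t$, then every output is within $\alpha$ of $\phi_p(D_t)$.
\end{lemma}

\begin{proof}
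An \emph{epoch} of $w^j$ is a maximal period in which it is not reset. For $j<h$, consider the Kullback--Leibler divergence
\[
\E_S\big[\operatorname{KL}\big(w^{j+1}(\dd_S)\,\big\|\,w^j(\dd_S)\big)\big]
\]
during one epoch of $w^j$. It starts at no more than $\ln|\Omega|$. The model $w^{j+1}$ is neither tilted nor reset in this period, because both events reset $w^j$. An advance applies the same map to the two distributions, so it cannot increase the divergence. By Hoeffding's lemma, a tilt of $w^j$ changes it by at most
\[
-s\zeta(A^{j+1}-A^j)+\zeta^2/8\le-\zeta^2/2 .
\]
Hence an epoch contains at most $M$ tilts. This bounds the number of monitor queries.

One copy of monitor $j$ serves one epoch of $w^{j+1}$. Inside that epoch, $w^j$ is reset at most $M$ times by tilts of $w^{j+1}$, and at most once by the clock. So the monitor answers \textsc{Above} at most $M(M+2)<F$ times.

When an output is made, $|A^{j+1}-A^j|<2\zeta$ for all $j$. The top model holds exactly the sampled records that are alive, unless their number has exceeded $m'$ at some time. Since $m'\ge6pn$, the Chernoff bound limits the probability of that event to $T2^{-m'}\le\zeta$. The error is therefore at most $2h\zeta+\zeta\le\alpha$.
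\end{proof}

\subsection{Putting it Together}
We may assume $n\le T$. By Lemmas~\ref{lem:accuracy} and~\ref{lem:level}, a run with $k$ sample queries uses at most $R=2kh(M+1)(2F+2)(L+T^r)$ tests. In all monitors, we set
\[
\Lambda=\max\{r,\lambda,\ln(5R/\delta)\},\qquad K=\frac{2^{r+14}\,h(L+1)\Lambda^4}{(\varepsilon\tau)^2}.
\]
This satisfies the first condition in~\eqref{eq:assume}.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds. Let $r\ge1$ be an integer, let $T\ge2$ and $\varepsilon,\delta,\alpha\in(0,1]$, and suppose that
\[
\frac1p\ge(1+pn)^{2/(r+1)}\cdot\Gamma^{C2^r},\qquad\text{where }\ \Gamma=\frac{2^r}{\varepsilon\alpha}\log_2\frac{Tk|\X|}\delta .
\]
Then there is an $(\varepsilon,\delta)$-DP mechanism that answers $k$ adaptively chosen sample queries on a fully-dynamic stream of length $T$. If $|D_t|\le n$ for all $t$, then with probability $1$, every query $\phi$ asked at any time $t$ receives an answer within $\alpha$ of $\phi_p(D_t)$.
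\end{theorem}

\begin{proof}
\textbf{Accuracy.}
We have $h,1/\zeta\le\Gamma^{O(1)}$, so $M\le m\Gamma^{O(1)}$ and $F\le m^2\Gamma^{O(1)}$. As $m\le T+1$, each of $L$, $1/\tau$, $\Lambda$ and $K$ is at most $\Gamma^{O(1)}$. For large $C$, the hypothesis therefore implies the second condition in~\eqref{eq:assume}, and Lemma~\ref{lem:level} gives the error bound.

\medskip\noindent\textbf{Privacy.}
Let $d_u=(x,e)$, and let $\dd'$ have $\bot$ in slot $u$. Fix the coins of the analyst and of all hidden tests. Build the tree of Lemma~\ref{lem:shift} for the visible tests of all monitors together, in the order in which they occur. Cut a path off also when it would exceed depth $R$ or when a monitor reaches its capacity. Neither happens in an actual run. A path determines all the models, queries and outputs.

The entries $(x,e)$ and $\bot$ in slot $u$ give the same transitions at all times other than $u$ and $e$. When a copy of monitor $j$ starts, both $w^j$ and $w^{j+1}$ are independent of the table. So unless this copy is alive during the advance at time $u$ or at time $e$, its queries do not distinguish the two entries. In that case, Lemma~\ref{lem:blind} gives $v=v'$ in all of its tests.

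On each path, this leaves at most two copies for each $j$. By Lemma~\ref{lem:shift}, the two quantities in Lemma~\ref{lem:account} are at most
\[
2h\cdot\frac{(L+1)2^{r+5}}K=\Big(\frac{\varepsilon\tau}{16\Lambda^2}\Big)^2 .
\]
All windows have width at least $\tau$, and $5Re^{-\Lambda}\le\delta$. So Lemma~\ref{lem:account} gives the $(\varepsilon,\delta)$ inequality, with $\dd$ and $\dd'$ in either order. Averaging over the fixed coins completes the proof.
\end{proof}

An \emph{estimator} is a possibly randomized map $\mathcal{A}$ from datasets to a finite set $\mathcal{R}\subset\mathbb{R}$.

\begin{corollary}\label{cor:estimator}
Take $\alpha=1/10$ in Theorem~\ref{thm:main}. For any estimator $\mathcal{A}$ and any time $t$, at most $\lceil\log_2|\mathcal{R}|\rceil$ sample queries produce a number that lies in every interval containing $\mathcal{A}(D_t^{(p)})$ with probability at least $2/3$.
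\end{corollary}

\begin{proof}
Run a binary search with the queries $\phi(D)=\Pr[\mathcal{A}(D)\le y]$. It finds $y\in\mathcal{R}$ such that $y$ is the maximum or has answer at least $1/2$, and $y$ is the minimum or its predecessor has answer below $1/2$. Then each of the events $\mathcal{A}(D_t^{(p)})\le y$ and $\mathcal{A}(D_t^{(p)})\ge y$ has probability at least $0.4$. An interval that misses $y$ thus has probability at most $0.6$.
\end{proof}

\appendix
\section{Error Bounds for Specific Queries}\label{app}
Each bound below is a standard fact about sampling and holds with probability at least $2/3$. By Corollary~\ref{cor:estimator}, the private mechanism attains it at all times. To get a finite range, we clip each estimator to the range of the true answer and round it to an integer, which adds at most $1$ to the error. Setting $1/p=n^{o(1)}$ gives the bounds listed in the introduction.

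\medskip\noindent\textbf{Linear queries.}
The estimator $f(D^{(p)})/p$ is unbiased and has variance at most $f(D)/p$. By Chebyshev's inequality, its error is at most $2\sqrt{f(D)/p}$.

\medskip\noindent\textbf{Joins and subgraph counts.}
Let $f(D)$ count the sets of $a$ records that satisfy a given predicate, and let $\operatorname{DS}(D)$ be the largest number of such sets that contain one record of $D$. The estimator $f(D^{(p)})/p^a$ is unbiased. Each counted set meets at most $a\operatorname{DS}(D)$ counted sets, and each such pair contributes at most $p^{-a}$ to the variance. The error is thus at most $2\sqrt{a f(D)\operatorname{DS}(D)/p^a}$.

\medskip\noindent\textbf{Densest subgraph.}
Let the records be edges on $N\ge2$ vertices, and let $f(D)=\max_U e(U)/|U|$, where $e(U)$ counts the edges inside the vertex set $U$. Following~\cite{MTVV15}, use the estimator $f(D^{(p)})/p$. By Bernstein's inequality, except with probability $2N^{-5|U|}$, the sampled count inside $U$, divided by $p$, is within $O(\sqrt{e(U)|U|\log N/p}+|U|\log N/p)$ of $e(U)$. A union bound over $U$ gives error
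\[
O\left(\sqrt{\frac{f(D)\log N}p}+\frac{\log N}p\right).
\]

\medskip\noindent\textbf{Edge connectivity.}
Let $f(D)$ be the size of a minimum cut, and again use $f(D^{(p)})/p$. Karger~\cite{Kar99} showed that if $pf(D)$ exceeds a large constant times $\log N$, then with probability at least $2/3$ all sampled cuts are within a factor $1\pm O(\sqrt{\log N/(pf(D))})$ of their expectations. Otherwise $f(D)=O(\log N/p)$, and Markov's inequality on one minimum cut puts the estimate in $[0,3f(D)]$. In both cases the error obeys the same bound as for the densest subgraph.

\end{document}
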